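# How many queries does q-means need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lloyd's algorithm for $k$-means assigns each of $n$ vectors in $\mathbb R^d$ to the nearest of $k$ centroids, and then moves each centroid to the mean of its cluster. Cornelissen, Doriguello, Luongo, and Tang gave classical and quantum ("$q$-means") algorithms for one such iteration to accuracy $\varepsilon$ on balanced clusters, with lower bounds that leave polynomial gaps in $k$ and $d$. We close these gaps. Let $\phi$ bound the within-cluster variance and let $\rho=\sqrt\phi/\varepsilon$. For $k\ge2$ and $d\ge6$, we prove that the quantum query complexity of one iteration is
$$\widetilde\Theta\big(d\min\{n,\ k+k\rho\sqrt{g_*}\}\big),\qquad g_*=\min\{d,\ n/k,\ k\rho^2,\ k+\rho^2\}.$$
This improves both the best known algorithms and the best known lower bound by polynomial factors. We also raise the classical lower bound by a factor of $k$, which shows that the classical complexity is $\widetilde\Theta(d\min\{n,k+k^2\rho^2\})$. These upper bounds use only entry queries, and the lower bounds hold even with norm sampling and amplitude encodings of the data.

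## 1 Introduction

The $k$-means problem is a basic model of data clustering. Its input is a matrix $V=[v_1,\dots,v_n]\in\mathbb R^{d\times n}$, and one seeks $k$ centroids minimising the total squared distance from each column to its nearest centroid. The usual heuristic is Lloyd's algorithm [16]. From centroids $c_1,\dots,c_k$, one iteration takes two steps:

1. Give $v_i$ the label $\ell_i=\arg\min_j\|v_i-c_j\|$, and set $\mathcal C_j=\{i:\ell_i=j\}$.
2. Replace $c_j$ by $\mu_j=|\mathcal C_j|^{-1}\sum_{i\in\mathcal C_j}v_i$.

An exact iteration reads all $nd$ entries. Kerenidis, Landman, Luongo, and Prakash [13] showed that, when all clusters have size $\Omega(n/k)$, a quantum computer can approximate it in time polylogarithmic in $n$. In the approximate version, called $(\varepsilon,\tau)$-$k$-means, each label may be suboptimal by $\tau$ in squared distance, and each new centroid may be off by $\varepsilon$. We study $\tau=0$, whose solutions are valid for every $\tau$.

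Cornelissen, Doriguello, Luongo, and Tang [8] improved the quantum algorithm, dequantised it, and proved lower bounds.

**Fact 1** ([8, Result 1], case $\tau=0$). *Let $\rho=\|V\|_F/(\varepsilon\sqrt n)$ and suppose all clusters have size $\Omega(n/k)$. With suitable data structures, one iteration takes $\widetilde O(k^2d\rho^2)$ classical or $\widetilde O(k^{3/2}d(\sqrt k+\sqrt d)\rho)$ quantum queries. With entry and norm queries, it requires $\Omega(\min\{nd,kd\rho^2\})$ classical and $\Omega(\min\{nd,kd\rho\})$ quantum queries.*

Chen et al. [7] replaced $\|V\|_F^2/n$ by the within-cluster variance
$$\phi(V)=\frac1n\sum_{i}\|v_i-\mu_{\ell_i}\|^2\le\frac{\|V\|_F^2}{n}.$$
Their quantum bound has a worse dependence on $k$, so it is incomparable with Fact 1.

### 1.1 Our results

We determine the classical and quantum query complexities in all parameters, up to logarithmic factors. The algorithm receives a number $\phi>0$, and from now on $\rho=\sqrt\phi/\varepsilon$. The *variance promise* is $\phi(V)\le\phi$. The stronger *Frobenius promise*, which is the setting of Fact 1, is $\|V\|_F^2/n\le\phi$.

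| | Promise | Classical | Quantum |
|---|---|---|---|
| Upper bound [8] | Frobenius | $k^2d\rho^2$ | $k^{3/2}d(\sqrt k+\sqrt d)\rho$ |
| Upper bound [7] | variance | $k^2d\rho^2$ | $k^{5/2}d^{3/2}(\rho+\sqrt d)$ |
| Lower bound [8] | either | $kd\rho^2$ | $kd\rho$ |
| **Result 1 (tight)** | variance | $k^2d\rho^2$ | $kd\rho\min\{\sqrt d,\sqrt k+\rho\}$ |
| **Result 2 (tight)** | Frobenius | $k^2d\rho^2$ | $kd\rho\min\{\sqrt d,\rho\}$ |

*Table 1: Queries per iteration for large $n$ and $\rho\ge24$, without logarithmic factors. Reading a column counts as $d$ queries. The last row allows length-squared sampling.*

**Result 1.** *Let $n\ge k\ge2$ and $d\ge6$, and suppose all clusters have size $\Omega(n/k)$. Under the variance promise, one iteration of $(\varepsilon,0)$-$k$-means has query complexity*
$$\textbf{Classical: }\widetilde\Theta\big(d\min\{n,\ k+k^2\rho^2\}\big),\qquad \textbf{Quantum: }\widetilde\Theta\big(d\min\{n,\ k+k\rho\sqrt{g_*}\}\big),$$
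*where $g_*=\min\{d,n/k,k\rho^2,k+\rho^2\}$. The upper bounds use only entry queries. The lower bounds lose no logarithmic factors and allow all the data-structure operations of [8].*

**Result 2.** *Suppose also that $n\ge5k$ and $\rho\ge24$. Under the Frobenius promise, and allowing columns to be sampled with probability $\|v_i\|^2/\|V\|_F^2$, the query complexities are*
$$\textbf{Classical: }\Theta\big(\min\{nd,\ k^2d\rho^2\}\big),\qquad\textbf{Quantum: }\widetilde\Theta\big(\min\{nd,\ kd^{3/2}\rho,\ kd\rho^2\}\big).$$
*The sampling is used only by the quantum algorithm, and only when $\rho^2<\min\{k,d\}$.*

The classical upper bounds are from [7, 8]. The quantum upper bounds and the matching classical and quantum lower bounds are new.

One part of the gain in Table 1 is a matter of accounting. The earlier quantum bounds charge for rereading the centroids. As remarked in [8], the centroids can be kept in registers, which turns the bound of Fact 1 into $\widetilde O(kd\rho(\sqrt k+\sqrt d))$. Result 1 improves on this polynomially both when $k\gg d$ and when $d\gg k+\rho^2$, and does so under the weaker promise.

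Our algorithm keeps a rough estimate $z_j$ of each $\mu_j$, called an *anchor*, and averages the residuals $v_i-z_{\ell_i}$. In high dimension it splits each residual at the anchor nearest to $v_i$. One part lies in a $k$-dimensional space, where quantum mean estimation is cheap. The other part is importance-sampled. Its length can be approximated with $\widetilde O(\sqrt d)$ queries, although computing a label may take $\Omega(d)$.

The lower bounds of [8] give the partition to the algorithm for free. Ours exploit the cost of finding it: each label is the majority of $\Theta(d)$ hidden signs, and the new centroids reveal many approximate counts of these majorities.

### 1.2 Related work and future directions

The closest works are [7, 8]. Running the mean estimator of Cornelissen, Hamoudi, and Jerbi [9] on all clusters at once comes from [8]. Uniform sampling combined with a shift of each cluster comes from [7]. Using a random point of a cluster as its rough centre goes back to Inaba, Katoh, and Imai [12].

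Apers and de Wolf [3] implement independent sampling by Grover search over coins fixed in advance, and Xue et al. [19] use quantum importance sampling for clustering coresets. Our distance subroutine adapts Littlestone's halving algorithm [15], whose quantum version is used for oracle identification (see Kothari [14]). We combine it with the known embedding into $\ell_\infty$ by exponential random variables (see [2]).

Our quantum lower bound uses Ambainis's adversary argument [1]. Like [8], it builds on approximate counting [18]. Like the lower bounds of [9], it forces the algorithm to recover most of a string of expensive bits.

We leave two questions open. First, [8] also gives algorithms that exploit a slack $\tau>0$, and these can be cheaper than ours when $\tau$ is large. The optimal dependence on $\tau$ is not determined here. Second, our optimality claims concern queries. Remark 17 gives an improved running time, but no matching lower bound.

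## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. Ties always go to the smallest index. The notation $\widetilde O$ hides factors polylogarithmic in $k$, $d$ and $2+\rho$, but not in $n$. We need four quantum tools.

**Fact 2** (Maximum finding [10]). *The position of the largest of $N$ numbers can be found with probability $1-\delta$ using $O(\sqrt N\log\frac1\delta)$ queries.*

**Fact 3** (Finding all marked items [11, Lemma 2], [4, Lemma 3.2]). *Given an integer $K\ge1$ and a membership oracle for $F\subseteq[N]$, a quantum algorithm makes $O(\sqrt{NK})$ queries and outputs at most $K$ indices. If $|F|\le K$, its output is $F$.*

**Fact 4** (Subroutines [6]). *If a function is computable with bounded error using $q$ queries, then an algorithm making $T$ coherent calls to it can be simulated to error $\delta$ with $O(Tq\log\frac T\delta)$ queries.*

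**Fact 5** (Mean estimation [9, Theorem 3.3]). *Let $X$ be a random vector in $\mathbb R^N$ on a finite probability space, with $\|X\|\le1$ and $\mathbb E\|X\|\le L_2$ for a known $L_2\in(0,1]$. Given $m\in\mathbb N$, a quantum algorithm estimates $\mathbb EX$ to $\ell_\infty$-error $\sqrt{L_2}\log(N/\delta)/m$ with probability $1-\delta$. It makes $O(m\operatorname{polylog}m)$ calls to unitaries that prepare the distribution and evaluate $X$.*

We also use the standard median trick.

**Claim 6.** *Suppose each of $K$ independent random points in a normed space is within $r$ of $\mu$ with probability at least $2/3$. From these points one can select a point within $3r$ of $\mu$, with probability $1-e^{-\Omega(K)}$.*

*Proof.* Select the point that is the centre of the smallest ball containing more than half of the points. By Chernoff's bound, more than half of the points are within $r$ of $\mu$, with the stated probability. The selected ball then has radius at most $2r$ and contains one of them. ∎

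### 2.1 Computational models and data structures

Fix a constant $\beta\ge10$. Write $\kappa=\beta k$ and $\pi_j=|\mathcal C_j|/n$.

**Definition 7** (One iteration). The input consists of $\varepsilon$, $\phi$, explicit centroids $c_1,\dots,c_k$, and query access to $V$. We are promised that $\pi_j\ge1/\kappa$ for all $j$ and that $\phi(V)\le\phi$. With probability at least $2/3$, the output must be vectors $z_1,\dots,z_k$ with $\max_j\|z_j-\mu_j\|\le\varepsilon$.

By Claim 6, failure probability $\delta$ costs an extra factor $O(\log\frac1\delta)$. If the centroids must also be queried, reading them once costs $kd$, which all our bounds absorb. As in [7, 8], arithmetic is exact.

**Definition 8** (Access). An *entry query* returns $V_{li}$ given $(i,l)$, coherently in the quantum case. *Full access* adds the following operations, each costing one query:

1. reading $\|v_i\|$, $\sum_i\|v_i\|$, $\sum_{i,l}|V_{li}|$ or $\|V\|_F$;
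2. sampling $i$ proportionally to $\|v_i\|$ or to $\|v_i\|^2$, sampling $(i,l)$ proportionally to $|V_{li}|$, or sampling $l$ proportionally to $V_{li}^2$ for a given $i$;
3. in the quantum case, preparing the superpositions corresponding to these distributions, and applying $|i\rangle|0\rangle\mapsto\sum_l\frac{V_{li}}{\|v_i\|}|i,l\rangle$.

Inverses and controlled versions are allowed. An algorithm must work for every unitary extension of the state-preparation maps. Full access contains all the operations of [8], together with length-squared sampling of columns.

## 3 Classical algorithms

The classical upper bounds in Results 1 and 2 follow from the next fact, or from reading all of $V$.

**Fact 9** ([7, Corollary 2.2]). *One Lloyd iteration on at least $\kappa\max\{40\kappa\rho^2,8\log(20k)\}$ uniformly sampled columns has accuracy $\varepsilon$ with probability at least $9/10$.*

The rest of this section gives the two classical procedures that our quantum algorithm accelerates. Set
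$$\sigma=21\sqrt\phi,\qquad\xi=\varepsilon/60.$$
For a family $y=(y_i)_{i\in[n]}$ of vectors, let $S_j(y)=\frac1n\sum_{i\in\mathcal C_j}y_i$. Call $y$ *admissible* if $y_i$ is a known function of $v_i$ and $\frac1n\sum_i\|y_i\|^2\le\sigma^2$. A procedure *estimates* $y$ if it outputs $\widetilde S_1,\dots,\widetilde S_k$ such that, for each $j$ separately,
$$\Pr\big[\|\widetilde S_j-S_j(y)\|\le\xi\pi_j\big]\ge5/6.$$

The first procedure reduces an iteration to such estimates. It needs the cluster sizes only up to constant factors.

> **Algorithm 1: Anchor refinement**
>
> 1. Read $O(k\log k)$ uniformly random columns. Let $\widetilde\pi_j$ be the fraction with label $j$, and let $z_j$ be the first one with label $j$.
> 2. If $100\kappa\rho^2\le1$, return $z_1,\dots,z_k$.
> 3. Repeat $J=\lceil\log_{16/9}(10\sqrt\kappa\rho)\rceil$ times:
>    - Compute $O(\log(kJ))$ independent estimates of the sums $S_j$ of the residuals $(v_i-z_{\ell_i})_i$. For each $j$, select one estimate $\widetilde S_j$ by Claim 6.
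>    - For each $j$, let $u_j=\widetilde S_j/\widetilde\pi_j$. If $\|u_j\|>5\varepsilon/8$, replace $z_j$ by $z_j+u_j$.
> 4. Return $z_1,\dots,z_k$.

**Theorem 10** (Anchor refinement). *Suppose that, whenever*
$$100\kappa\rho^2>1\qquad\text{and}\qquad\frac1n\sum_i\|v_i-z_{\ell_i}\|^2\le101\phi,\tag{1}$$
*the residuals are a sum of at most two families that can be estimated with $T$ queries in total. Then Algorithm 1 performs one iteration with $\widetilde O(kd+T)$ queries.*

*Proof.* By Chernoff's bound, with probability $0.99$ we have $|\widetilde\pi_j-\pi_j|\le\pi_j/5$ for all $j$. In that case every anchor exists and $|\pi_j/\widetilde\pi_j-1|\le1/4$.

Let $e_j=\|z_j-\mu_j\|$. View the sample as a prefix of an infinite one, so that $z_j$ is a uniform column of $\mathcal C_j$. Then $\mathbb E\sum_j\pi_je_j^2=\phi(V)$, so with probability $0.99$,
$$\sum_j\pi_je_j^2\le100\phi.\tag{2}$$
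This gives $e_j\le10\sqrt\kappa\rho\,\varepsilon$, which justifies Step 2. In Step 3 it implies (1), because
$$\frac1n\sum_i\|v_i-z_{\ell_i}\|^2=\phi(V)+\sum_j\pi_je_j^2.$$

Consider a round that starts with (2) valid. The residual sums are $\pi_j(\mu_j-z_j)$. Adding the estimates for the two families gives error at most $2\xi\pi_j$ with probability $2/3$. After Claim 6, the errors are at most $6\xi\pi_j=\varepsilon\pi_j/10$ for all $j$, except with probability $1/(100J)$. Hence
$$\|u_j-(\mu_j-z_j)\|\le e_j/4+\varepsilon/8.$$

If $\|u_j\|\le5\varepsilon/8$, then $e_j\le e_j/4+3\varepsilon/4$, so $e_j\le\varepsilon$. Otherwise $5\varepsilon/8<5e_j/4+\varepsilon/8$, so $\varepsilon<5e_j/2$, and the new error is at most $e_j/4+\varepsilon/8\le9e_j/16$.

Thus no error increases, and (2) is preserved. Every error above $\varepsilon$ shrinks by a factor $9/16$, so $J$ rounds suffice. The total failure probability is at most $0.03$. Capping each estimate at $T$ queries gives the query bound. ∎

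The second procedure estimates an admissible family from few columns. Assume $100\kappa\rho^2>1$ and set
$$N=\min\Big\{n,\Big\lceil\frac{40\kappa^2\sigma^2}{\xi^2}\Big\rceil\Big\},\qquad\lambda=\frac{N\xi^2}{40\kappa},\qquad G=\frac{N\sigma^2}\lambda.\tag{3}$$
Then $N=O(\min\{n,k^2\rho^2\})$ and $1\le G=O(k\rho^2)$.

If $N=n$, let $i_t=t$ for $t\in[N]$. Otherwise draw $i_1,\dots,i_N$ independently and uniformly from $[n]$. Draw independent uniform $U_1,\dots,U_N\in(0,1)$, and define
$$P=\{t:\|y_{i_t}\|^2>\lambda U_t\},\qquad p_i=\min\{1,\|y_i\|^2/\lambda\},\qquad\widetilde S_j=\frac1N\sum_{t\in P:\ i_t\in\mathcal C_j}\frac{y_{i_t}}{p_{i_t}}.\tag{4}$$

**Lemma 11** (Threshold sampling). *If $y$ is admissible, then $\mathbb E|P|\le G$. Moreover, $\Pr[\|\widetilde S_j-S_j(y)\|>\xi\pi_j]\le1/20$ for each $j$.*

*Proof.* Given $i_t$, we have $t\in P$ with probability $p_{i_t}$. So $\widetilde S_j$ is unbiased, and $\mathbb E|P|\le\mathbb E\sum_t\|y_{i_t}\|^2/\lambda\le G$.

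Columns with $y_i=0$ contribute nothing and are omitted below. For the others, $\|y_i\|^2/p_i\le\lambda+\|y_i\|^2$. If $N=n$, the mean squared error is
$$\frac1{n^2}\sum_{i\in\mathcal C_j}\|y_i\|^2\Big(\frac1{p_i}-1\Big)\le\frac{\lambda\pi_j}N.$$
If $N<n$, it is at most
$$\frac1{Nn}\sum_{i\in\mathcal C_j}\frac{\|y_i\|^2}{p_i}\le\frac{\lambda\pi_j}N+\frac{\sigma^2}N.$$
In each case, every term on the right is at most $\xi^2\pi_j^2/40$, by (3) and $\pi_j\ge1/\kappa$. Markov's inequality finishes the proof. ∎

## 4 Quantum algorithms

We now supply Algorithm 1 with quantum estimators. There are four, and the parameters determine which is cheapest.

**Theorem 12** (Quantum $(\varepsilon,0)$-$k$-means). *Under the variance promise, one iteration can be performed with*
$$\widetilde O\big(d\min\{n,\ k+k\rho\sqrt{g_*}\}\big)$$
*quantum entry queries. Under the Frobenius promise, given $\|V\|_F$ and length-squared sampling of columns, $\widetilde O(kd(1+\rho^2))$ queries also suffice.*

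> **Algorithm 2: Estimating the residuals.** Use one of the following.
>
> (a) Apply Lemma 13 to $v_i-z_{\ell_i}$.
>
> (b) Apply Lemma 14 to $v_i-z_{\ell_i}$.
>
> (c) Let $z_{a(i)}$ be the anchor nearest to $v_i$. Apply Lemma 13 to $z_{a(i)}-z_{\ell_i}$ and Lemma 15 to $v_i-z_{a(i)}$, and add the results.
>
> (d) Apply Lemma 13 to $-z_{\ell_i}$, estimate the family $(v_i)_i$ by length-squared sampling, and add the results.

*Proof.* Reading $V$ costs $nd$. For the other bounds we use Theorem 10, so assume (1). In particular, the residuals are admissible.

Option (a), in dimension $h=d$, costs $\widetilde O(dk\rho\sqrt d)$.

Option (b) costs $O(d\sqrt{NG})=O\big(dk\rho\sqrt{\min\{n/k,k\rho^2\}}\big)$.

In option (c), we have $\|v_i-z_{a(i)}\|\le\|v_i-z_{\ell_i}\|$, and therefore $\|z_{a(i)}-z_{\ell_i}\|\le2\|v_i-z_{\ell_i}\|$. Both families are admissible, since $404\phi\le\sigma^2$. The vectors $z_{a(i)}-z_{\ell_i}$ lie in the span of the anchors, which has dimension at most $k$. The total cost is
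$$\widetilde O\big(dk^{3/2}\rho+dk\rho^2+\sqrt d\,k^{3/2}\rho^2\big).$$
If $k\le d$, the third term is at most the second, and the cost is $\widetilde O(dk\rho\sqrt{k+\rho^2})$. If $k>d$, option (a) already achieves this bound. This covers all four terms of $g_*$.

In option (d), the Frobenius promise gives $\frac1n\sum_i\|z_{\ell_i}\|^2\le2\phi+202\phi\le\sigma^2$. This family is constant on each cluster, so Lemma 13 applies with $h=1$ and costs $\widetilde O(dk\rho)$.

To estimate $(v_i)_i$, draw $\lceil6\kappa\phi/\xi^2\rceil$ columns with probabilities $q_i=\|v_i\|^2/\|V\|_F^2$, and average $\mathbf 1[i\in\mathcal C_j]\,v_i/(nq_i)$. Each term is unbiased and has second moment at most $\pi_j\phi$. The average thus has mean squared error at most $\xi^2\pi_j^2/6$, which suffices by Markov's inequality. This costs $O(dk\rho^2)$. ∎

**Lemma 13** (Low-dimensional families). *Assume (1). Let $y$ be admissible, and suppose that for each $j$ a known subspace of dimension at most $h$ contains $\{y_i:i\in\mathcal C_j\}$. Then $y$ can be estimated with $\widetilde O(dk\rho\sqrt h)$ queries.*

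*Proof.* Fix an orthonormal basis of each subspace. For uniform $i\in[n]$, let $X\in(\mathbb R^h)^k$ hold the coordinates of $y_i$ in block $\ell_i$ and zeros elsewhere. Block $j$ of $\mathbb EX$ represents $S_j(y)$, and $\mathbb E\|X\|^2\le\sigma^2$. Evaluating $X$ coherently takes $O(d)$ queries. It suffices to estimate $\mathbb EX$ to $\ell_\infty$-error $\alpha=\xi/(\kappa\sqrt h)$. Note that $\alpha\le\sigma$ by (1).

We use the usual dyadic truncation [17, 9]. Let $H=\lceil\log_2(2\sigma/\alpha)\rceil$ and define
$$X_0=X\,\mathbf 1[\|X\|\le\sigma],\qquad X_t=X\,\mathbf 1[2^{t-1}\sigma<\|X\|\le2^t\sigma]\quad(1\le t\le H).$$
The omitted tail has expected norm at most $\sigma/2^H\le\alpha/2$.

The vector $X_t/(2^t\sigma)$ has norm at most $1$. By Markov's inequality, its expected norm is at most $\min\{1,4^{1-t}\}$. Fact 5 with $\delta=1/(6(H+1))$ therefore estimates $\mathbb EX_t$ to error $2\sigma\log(kh/\delta)/m$. Take
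$$m=\lceil4(H+1)\sigma\log(kh/\delta)/\alpha\rceil=\widetilde O(k\rho\sqrt h)$$
and add the $H+1$ estimates. The total error is at most $\alpha$ with probability $5/6$. ∎

**Lemma 14** (Searching for the sample). *Assume (1). Every admissible family can be estimated with $O(d\sqrt{NG})$ queries.*

*Proof.* Draw all $i_t$ and $U_t$ classically. Membership in the set $P$ of (4) can then be tested exactly with $O(d)$ queries. Apply Fact 3 with $K=\lceil20G\rceil$. Read the at most $\min\{N,K\}\le\sqrt{NK}$ columns found, and evaluate (4). By Lemma 11, $|P|>K$ has probability at most $1/20$, and so does an inaccurate $\widetilde S_j$. ∎

For differences to the nearest anchor, the search can be made cheaper.

**Lemma 15** (Nearest-anchor residuals). *Assume (1), and let $z_{a(i)}$ be the anchor nearest to $v_i$. The family $y_i=v_i-z_{a(i)}$ can be estimated with $\widetilde O(\sqrt{dNG}+dG)$ queries.*

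*Proof.* In addition to the $i_t$ and $U_t$, draw independent exponential variables $E_1,\dots,E_d$ of mean $1$. Define the norm $\|u\|_E=\max_l|u_l|/\sqrt{E_l}$. For fixed $u$ and $x>0$,
$$\Pr[\|u\|_E^2\le x]=\prod_le^{-u_l^2/x}=e^{-\|u\|^2/x}.\tag{5}$$
Let $\widehat r$ be the function of Lemma 16 below. Put $L=\ln(100kN)$ and
$$F=\{t\in[N]:\widehat r(v_{i_t})^2>\lambda U_t/L\}.$$

First, $F$ probably contains $P$. By (5) and a union bound, with probability $0.99$ we have $\|v_{i_t}-z_j\|_E^2\ge\|v_{i_t}-z_j\|^2/L$ for all $t$ and $j$. Then $\widehat r(v_{i_t})^2\ge\|y_{i_t}\|^2/L$ for all $t$, so $P\subseteq F$.

Second, $F$ is small. Since $\widehat r(v_i)\le3\|y_i\|_E$, equation (5) gives
$$\Pr[t\in F\mid i_t,U_t]\le\frac{9L\|y_{i_t}\|^2}{\lambda U_t}.$$
Use this bound for $U_t>1/N$, and the bound $1$ otherwise. Integrating and summing over $t$ gives $\mathbb E|F|\le G':=1+9LG\ln N$.

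Once the classical randomness is fixed, $F$ is a fixed set. Lemma 16 decides membership in it with bounded error and $\widetilde O(\sqrt d)$ queries. By Facts 3 and 4 with $K=\lceil20G'\rceil$, we find $F$ with $\widetilde O(\sqrt{dNG})$ queries, except with probability $0.05+0.01$.

Reading the columns found costs $\widetilde O(dG)$. From them we identify $P$ and evaluate (4). Including the error of Lemma 11, the failure probability for each $j$ is at most $0.12<1/6$. ∎

**Lemma 16** (Distance to known points). *Fix positive $E_1,\dots,E_d$ and points $z_1,\dots,z_k$, and let $r(v)=\min_j\|v-z_j\|_E$. There is a deterministic function $\widehat r$ with $r\le\widehat r\le3r$ that can be computed with bounded error using $\widetilde O(\sqrt d)$ quantum queries to $v$.*

*Proof.* Start with $Z=[k]$, and repeat the following while $Z\ne\emptyset$:

1. Let $\bar z$ be the coordinatewise lower median of $(z_j)_{j\in Z}$.
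2. Find the coordinate $l$ attaining $\|v-\bar z\|_E$, and read $v_l$.
3. Record $\|v-\bar z\|_E+\min_{j\in[k]}\|\bar z-z_j\|_E$.
4. Delete from $Z$ every $j$ with $|(z_j)_l-v_l|\ge|\bar z_l-v_l|$.

Let $\widehat r(v)$ be the smallest recorded value. The triangle inequality gives $\widehat r(v)\ge r(v)$.

At least half of the $j\in Z$ have $(z_j)_l\ge\bar z_l$, and at least half have $(z_j)_l\le\bar z_l$. Step 4 deletes one of these two groups entirely. So there are at most $\lfloor\log_2k\rfloor+1$ rounds.

Let $j^*$ attain $r(v)$. In the round that deletes $j^*$,
$$\|v-\bar z\|_E=\frac{|\bar z_l-v_l|}{\sqrt{E_l}}\le\frac{|(z_{j^*})_l-v_l|}{\sqrt{E_l}}\le r(v).$$
Hence $\|\bar z-z_{j^*}\|_E\le2r(v)$, and that round records at most $3r(v)$.

Only Step 2 makes queries. Implement it by Fact 2, with error $1/(3\log_2(2k))$ per round. ∎

**Remark 17** (Running time). In [8], a query takes $O(\log(nd))$ time, and Fact 5 is assigned time $\widetilde O(mN)$. With that accounting, option (a) performs an iteration in time $\widetilde O(kd(1+\rho\sqrt d)(k+\log n))$, since evaluating $X$ takes $O(d)$ queries and $\widetilde O(kd)$ further operations. The corresponding bound in [8] is $\widetilde O(k^{3/2}d\rho(\sqrt k+\sqrt d)(\sqrt k+\log n))$, under the Frobenius promise.

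## 5 Lower bounds

Throughout this section, $k\ge2$ and $d\ge6$. In each of our hard families, every entry of $V$ is either fixed or equal to a fixed number times one hidden sign.

All magnitudes $|V_{li}|$ are therefore public, and so are all the norms and distributions in Definition 8. The amplitude encoding of a column can be implemented by a fixed unitary followed by one phase query to the signs. Thus each full-access query is simulated by $O(1)$ sign queries, and it suffices to prove lower bounds for sign queries.

We first describe the main family. Let $h=\lfloor(d-4)/2\rfloor$, and let $D$ be the largest odd integer not exceeding $h$. Both are $\Theta(d)$. Call a pair of positive integers $(s,g)$ *feasible* if
$$s\le\frac k2,\qquad g\le\min\Big\{h,\frac n{5k}\Big\},\qquad\theta:=\frac{24}\rho\sqrt{\frac{gs}k}\le1,$$
and at least one of $g\le k/2$ and $s=\lfloor k/2\rfloor$ holds. For a feasible pair, set
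$$w=\Big\lfloor\frac n{5kg}\Big\rfloor,\quad B=2w\Big\lfloor\frac ks\Big\rfloor,\quad\Delta=\lceil\theta w\rceil,\quad A=\sqrt{\frac{\phi k}{6s}},\quad\gamma=\sqrt{\frac\phi{2(D+2)}}.$$
These satisfy
$$\frac n{10k}\le gw\le\frac n{5k},\qquad B\ge\max\Big\{4w,\frac{wk}s\Big\},\qquad1\le\Delta\le w,\qquad\Delta\le2\max\{1,\theta w\}.\tag{6}$$

**Labels.** Call clusters $1,\dots,s$ *targets*, and the others *background* clusters. Fix distinct unit vectors $\omega_1,\dots,\omega_k\in\mathbb R^2$. Each column $i$ has a public target $b_i$, a public background cluster $a_i$, and a public *payload* $y_i\in\mathbb R^g$. It also has a sign block $x_i\in\{\pm1\}^D$, whose entries sum to $\chi_i\in\{\pm1\}$. Padding with zeros to dimension $d$, put
$$v_i=(y_i,\ \gamma\omega_{b_i},\ \gamma\omega_{a_i},\ \gamma x_i),$$
$$c_b=\gamma(0,\omega_b,0,\mathbf 1)\quad(b\le s),\qquad c_a=\gamma(0,0,\omega_a,-\mathbf 1)\quad(a>s).$$
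All centroids have the same norm, and
$$\langle v_i,c_b\rangle=\gamma^2(\langle\omega_{b_i},\omega_b\rangle+\chi_i),\qquad\langle v_i,c_a\rangle=\gamma^2(\langle\omega_{a_i},\omega_a\rangle-\chi_i).$$
Hence $\ell_i=b_i$ if $\chi_i=1$, in which case we call the column *active*. Otherwise $\ell_i=a_i$.

**Columns.** Let $\mathbf e_1,\dots,\mathbf e_g$ be the standard basis of $\mathbb R^g$. Give background cluster $a$ the *colour* $l\in[g]$ with $l\equiv a\pmod g$. There are $M=sg$ *cells* $(b,l)\in[s]\times[g]$, each with a secret $\zeta_{b,l}\in\{\pm1\}$. Cell $(b,l)$ consists of the following columns, all with target $b$:

- $B$ *candidates* with payload $A\mathbf e_l$ and hidden sign blocks, of which exactly $w+\zeta_{b,l}\Delta$ are active;
- $w$ active columns with payload $-A\mathbf e_l$ and public sign blocks.

If $g\le k/2$, every colour occurs, and we give these columns background clusters of colour $l$. Otherwise their background clusters are arbitrary.

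The cells use $sg(B+w)\le\frac52gwk\le n/2$ columns. The remaining columns are public and inactive, and are spread evenly over the background clusters. Those placed in a cluster of colour $l$ have payload $A\mathbf e_l$.

**Lemma 18.** *All these instances satisfy the promises of Definition 7. If $s=\lfloor k/2\rfloor$, they also satisfy the Frobenius promise. The signs of the payload coordinates of any correct output agree with more than $9/10$ of the secrets.*

*Proof.* Each target has between $gw\ge n/(10k)$ and $3gw\le3n/(5k)$ columns. Each background cluster has at least $\lfloor n/(2k)\rfloor\ge n/(4k)$ columns.

The non-payload part of every column has squared norm $\phi/2$. If $s=\lfloor k/2\rfloor$, then $s\ge k/3$, so $A^2\le\phi/2$ and $\|v_i\|^2\le\phi$. If $g\le k/2$, the payload is constant on each background cluster. Bounding the other variances by second moments gives
$$\phi(V)\le\frac\phi2+\frac{3s}{5k}A^2\le\phi.$$

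Coordinate $l$ of $\mu_b$ equals $\zeta_{b,l}A\Delta/|\mathcal C_b|$. Its square is at least
$$\frac{A^2\theta^2}{9g^2}=\frac{32\varepsilon^2}{3g}>\frac{10\varepsilon^2}g.$$
A vector within $\varepsilon$ of $\mu_b$ therefore gets fewer than $g/10$ of these $g$ signs wrong. ∎

**Lemma 19** (Quantum hardness). *For feasible $(s,g)$, performing one iteration on this family requires $\Omega\big(d\min\{n\sqrt{s/k},\ k\rho\sqrt g\}\big)$ quantum queries.*

*Proof.* Let $\nu$ be the following distribution on the hidden signs: choose the secrets uniformly, and then choose the signs uniformly subject to the secrets. By Lemma 18, a $T$-query algorithm guesses $\zeta_r$, for a uniform cell $r$ and an input from $\nu$, with probability at least $\frac23\cdot\frac9{10}=\frac35$.

Define a random pair $(X,X')$ as follows. Choose $r$ uniformly, and draw $X$ from $\nu$ conditioned on $\zeta_r=-1$. Choose $2\Delta$ inactive candidates of cell $r$ uniformly. In each, flip a uniformly chosen one of its $(D+1)/2$ negative signs. Call the result $X'$, and let $\Gamma$ be the set of flipped positions.

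The construction is invariant under permuting the candidates of cell $r$ and the positions within each sign block. So, given $r$, the input $X'$ has law $\nu$ conditioned on $\zeta_r=1$. Given $(r,X')$, the input $X$ is obtained by choosing $2\Delta$ active candidates uniformly and flipping a uniform positive sign in each. Consequently, a fixed position of cell $r$ lies in $\Gamma$ with probability at most
$$p=\frac{8\Delta}{B(D+1)}\ \text{ given }(r,X),\qquad p'=\frac{4\Delta}{w(D+1)}\ \text{ given }(r,X').$$

Defer all measurements. Let $|\psi_x^t\rangle$ be the state after $t$ queries on input $x$, and put $W_t=\mathbb E|\langle\psi_X^t|\psi_{X'}^t\rangle|$. Then $W_0=1$.

On average, the final guess for $\zeta_r$ is $+1$ with probability at least $1/5$ higher on $X'$ than on $X$. Pure states with overlap $o$ have trace distance $\sqrt{1-o^2}\le\sqrt{2(1-o)}$. By Jensen's inequality, $\sqrt{2(1-W_T)}\ge1/5$, so $1-W_T\ge1/50$.

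Now fix one query. For a set $I$ of positions, let $q_x(I)$ be the squared norm of the part of the state that queries $I$ on input $x$. The oracles for $X$ and $X'$ agree outside $\Gamma$, so the query changes the inner product by at most $2\sqrt{q_X(\Gamma)q_{X'}(\Gamma)}$. Conditioning on one secret at most doubles probabilities under $\nu$. Since the cells are disjoint,
$$\mathbb E\,q_X(\Gamma)\le\frac pM\sum_r2\,\mathbb E_{x\sim\nu}\,q_x(\text{cell }r)\le\frac{2p}M.$$
Likewise $\mathbb E\,q_{X'}(\Gamma)\le2p'/M$. By Cauchy–Schwarz, each query changes $W_t$ by at most $4\sqrt{pp'}/M$. Using (6),
$$T=\Omega\Big(\frac{dM\sqrt{Bw}}\Delta\Big)=\Omega\big(dg\sqrt{sk}\,\min\{w,1/\theta\}\big)=\Omega\big(d\min\{n\sqrt{s/k},\ k\rho\sqrt g\}\big).\qquad∎$$

**Lemma 20** (Classical hardness). *If $n\ge5k$ and $k\rho^2\ge576$, then one iteration requires $\Omega(d\min\{n,k^2\rho^2\})$ classical queries, even under the Frobenius promise.*

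*Proof.* The pair $s=g=1$ is feasible, with $B=2wk\ge n/5$ and $\theta^2=576/(k\rho^2)$. Subtract $A$ from every payload. This preserves the labels and translates all means by a known vector. Only $w$ columns now have a nonzero payload, so
$$\|V\|_F^2/n=\phi/2+4A^2w/n\le\phi.$$
By Lemma 18, a $T$-query algorithm finds the single secret $\zeta$ with probability $2/3$. We may assume that it never repeats a query.

We first remove the sign blocks. Suppose we have query access to $\chi\in\{\pm1\}^B$, which has $w+\zeta\Delta$ positive entries. Build block $x_i$ by randomly permuting $(D-1)/2$ plus signs, $(D-1)/2$ minus signs, and one special entry equal to $\chi_i$. Simulate the algorithm, and query $\chi_i$ only when the special entry is read.

If at most $D/2$ entries of a block have been read, the next query to it hits the special entry with probability at most $2/D$. At most $2T/D$ blocks receive more than $D/2$ queries. So, for every $\chi$, the simulation makes at most $4T/D$ queries to $\chi$ in expectation.

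Let $t=\lfloor96T/D\rfloor$. If $t>B/96$, then $T=\Omega(nd)$ and we are done. Otherwise, let $\chi$ be uniform given $\zeta$, so that the answers form a sample without replacement. Abort the simulation if it attempts more than $t$ queries to $\chi$, or once more than $w/2$ of these have been answered positively. By Markov's inequality, these events have probabilities at most $1/24$ and $4t/B\le1/24$.

The success probability remains at least $7/12$ for each value of $\zeta$. The two transcript distributions therefore have total variation distance at least $1/6$.

After $t'<t$ answers, of which $u\le w/2$ were positive, the next answer is positive with probability $(w+\zeta\Delta-u)/(B-t')$. The Kullback–Leibler divergence of the case $\zeta=-1$ from the case $\zeta=1$ is at most the chi-squared divergence, which is
$$\frac{4\Delta^2}{(w+\Delta-u)(B-t'-w-\Delta+u)}\le\frac{32\Delta^2}{wB}.$$
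The chain rule and Pinsker's inequality give $t\ge wB/(576\Delta^2)$. By (6),
$$t=\Omega(\min\{wB,\ k/\theta^2\})=\Omega(\min\{n,k^2\rho^2\}).$$
Since $T\ge tD/96$, the lemma follows. ∎

**Theorem 21.** *Let $n\ge k\ge2$ and $d\ge6$. Even with full access, one iteration under the variance promise requires*
$$\Omega\big(d\min\{n,k+k^2\rho^2\}\big)\ \text{classical}\qquad\text{and}\qquad\Omega\big(d\min\{n,k+k\rho\sqrt{g_*}\}\big)\ \text{quantum}$$
*queries. If $n\ge5k$ and $\rho\ge24$, then under the Frobenius promise it requires $\Omega(\min\{nd,k^2d\rho^2\})$ classical and $\Omega(\min\{nd,kd^{3/2}\rho,kd\rho^2\})$ quantum queries.*

*Proof.* We begin with the bound $\Omega(kd)$. Take $c_j=(j,0,\dots,0)$ and split the columns evenly into $k$ groups. Let every column of group $j$ equal $(j,2\varepsilon x_j)$, where $x_j\in\{\pm1\}^{d-1}$ is hidden. Then $\phi(V)=0$, and a correct output reveals all $k(d-1)$ signs. Even their parity requires $k(d-1)/2$ quantum sign queries [5].

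If $n<5k$ or $k\rho^2<576$, both claimed variance bounds are $O(kd)$, so we are done. Assume otherwise. Lemma 20, together with the bound just proved, gives both classical claims.

For the quantum variance bound, write $\bar\rho=\rho/24$ and choose
$$g=\Big\lfloor\min\Big\{h,\ \frac n{5k},\ k\bar\rho^2,\ \max\{k/2,\bar\rho^2\}\Big\}\Big\rfloor,\qquad s=\Big\lfloor\min\Big\{\frac k2,\ \frac{k\bar\rho^2}g\Big\}\Big\rfloor.$$
Both integers are positive, $g=\Theta(g_*)$, and $\theta\le1$. If $g>k/2$, then $g\le\bar\rho^2$, which forces $s=\lfloor k/2\rfloor$. So the pair is feasible.

If $s=\lfloor k/2\rfloor$, then $n\sqrt{s/k}=\Omega(n)$. Otherwise $s\ge k\bar\rho^2/(2g)$, and $n\ge5kg$ gives $n\sqrt{s/k}=\Omega(k\rho\sqrt g)$. In both cases, Lemma 19 yields $\Omega(d\min\{n,k\rho\sqrt{g_*}\})$. Combining this with $\Omega(kd)$ proves the claim.

For the quantum Frobenius bound, take the feasible pair $s=\lfloor k/2\rfloor$ and $g=\lfloor\min\{h,n/(5k),\bar\rho^2\}\rfloor$. Lemmas 18 and 19 give
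$$\Omega\big(d\min\{n,\ k\rho\sqrt d,\ \rho\sqrt{nk},\ k\rho^2\}\big).$$
The third term is the geometric mean of the first and fourth, so it can be dropped. ∎

Fact 9 and Theorems 12 and 21 together prove Results 1 and 2.
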